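# A Short Proof and a Correction of the Running-Time Bound for Local Iteration in the Friedkin–Johnsen Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhang and Zhang approximate the equilibrium of the Friedkin–Johnsen model, to relative error $\epsilon$ at every node, by a queue-based push algorithm. For undirected graphs and positive internal opinions $s$, their main theorem bounds its running time by $O\big(d_{\max}m\log\frac{d_{\max}\bar s}{\epsilon s_{\min}}\big)$. Their proof analyzes push thresholds proportional to the degrees, whereas their pseudocode uses the thresholds $\epsilon s_v$. For the thresholds that their proof analyzes, we obtain the full time bound and error guarantee from a one-line recurrence with a fixed contraction factor. For the thresholds in the pseudocode, we show that the theorem is false: with $\epsilon=2/5$ and a suitable node order, a bounded-degree graph forces $\Omega(n^2/\log n)$ pushes where $O(n\log n)$ time is claimed. We also prove a corrected bound for the unmodified pseudocode, and show that it attains the claimed bound after a suitable constant is added to all opinions.

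**Keywords:** opinion dynamics, Friedkin–Johnsen model, local push, running-time analysis

## 1 Introduction

In the Friedkin–Johnsen (FJ) model [6], each member of a social network repeatedly averages a fixed internal opinion with the opinions that its neighbors express. Measures such as polarization and disagreement are functions of the resulting equilibrium, so one wants to compute every entry of it quickly and with small relative error.

Wang, Zhang and Zhang [8] proposed the algorithm BoundLocalIter for this task. It keeps a residual at each node and pushes it to the neighbors when it exceeds a threshold. Consider an undirected graph with $m$ edges and maximum degree $d_{\max}$, and internal opinions with mean $\bar s$ and minimum $s_{\min}>0$. Their main theorem [8, Theorem 5.4] states that relative error $\epsilon$ is reached in time

$$
O\!\left(d_{\max}\,m\,\log\frac{d_{\max}\,\bar s}{\epsilon\, s_{\min}}\right). \tag{1}
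$$

Their proof has two parts. The first establishes (1) for the thresholds $\epsilon s_{\min}d_v/d_{\max}$, where $d_v$ is the degree of node $v$. The second asserts that the larger thresholds $\epsilon s_v$ of the pseudocode can only make the algorithm faster.

We give a much shorter proof of the first part. The second part is false, and so is the theorem as printed. We therefore cannot prove the printed statement, and we prove (1) for two repaired versions of it. Our contributions, all for unweighted undirected graphs, are as follows.

- **A short proof.** With the thresholds $\epsilon s_{\min}d_v/d_{\max}$, the algorithm reaches relative error $\epsilon$ at every node in time (1), for every $s$ with $s_{\min}>0$ and every node order. The same proof handles zero opinions, with relative error guaranteed at nodes whose equilibrium opinion is at least a chosen level (Theorem 5.2).
- **A counterexample.** With the thresholds $\epsilon s_v$, the bound (1) can fail by a factor of order $n/\log^2 n$ on $n$-node graphs of bounded degree. The example uses $\epsilon=2/5$ and a prescribed initial order of the queue (Theorem 6.1).
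- **A corrected bound for the printed algorithm.** For $s_{\min}>0$, it satisfies (1) up to an additive term independent of $\epsilon$ (Theorem 6.2). It satisfies (1) itself when run on suitably shifted opinions (Corollary 6.3).

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 describes the algorithm and its existing analysis. Section 5 contains the short proof, which does not depend on Section 6. Section 6 treats the printed thresholds, and Section 7 concludes.

## 2 Related Work

The equilibrium of the FJ model solves a diagonally dominant linear system [2]. It has been approximated with Laplacian solvers [10] and with random walks [7]. For symmetric diagonally dominant M-matrices and nonnegative right-hand sides with bounded integer entries, Farfan, Ghadiri and Yang [5] obtain entrywise relative error by a randomized almost-linear-time solver. These methods do not address the running time of a push algorithm.

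Andersen, Chung and Lang [1] bound the cost of push for personalized PageRank by charging each push to the residual that it removes. The work closest to ours is that of Wu, Gan, Wei and Zhang [9], who obtained a logarithmic dependence on the accuracy for a first-in-first-out queue. They divide the execution into rounds, show that the total residual decays, and finish with the charging argument. Chen et al. [4] and Zhou et al. [11] refine the round-by-round analysis to obtain bounds in terms of the volume actually explored. The proof in [8] follows the same scheme as [9].

We keep the rounds and the two stages of [9], and the charging argument of [1]. Our simplification is in the decay stage. The analyses in [4, 8, 9, 11] track a contraction factor that changes from round to round. We subtract the sum of the thresholds from the total residual, after which one fixed factor suffices. We do not recover the volume-dependent bounds of [4, 11], which (1) does not require.

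## 3 Preliminaries

### 3.1 Notations

Inequalities between vectors are entrywise, $\mathbf 1$ is the all-ones vector, and $x^+=\max\{x,0\}$. The minimum, maximum and mean entries of a vector $a$ are $a_{\min}$, $a_{\max}$ and $\bar a$. We write $\log x$ for $\max\{1,\ln x\}$. Arithmetic is exact and has unit cost.

### 3.2 Graphs and Related Matrices

As in the theorem of [8], the graph $\mathcal G=(V,E)$ is simple, unweighted and undirected, with $n$ nodes and $m$ edges. An isolated node is solved by a single push, so we assume that there are none. Then $n\le 2m$. Node $v$ has neighbor set $N_v$ and degree $d_v$, and the Laplacian acts by $(Lx)_v=\sum_{u\in N_v}(x_v-x_u)$. Throughout,

$$\kappa=1+d_{\max}.$$

We prove the following standard fact for completeness.

**Lemma 3.1.** *The matrix $I+L$ is invertible. Its inverse $M$ is symmetric and entrywise nonnegative, and $M\mathbf 1=\mathbf 1$.*

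*Proof.* Suppose that $(I+L)x\ge0$, and let $x_v$ be a smallest entry of $x$. Then $(Lx)_v\le0$, so $x_v\ge0$ and hence $x\ge0$. Applied to $\pm x$, this shows that $I+L$ is injective, and it then gives $M\ge0$. The remaining claims follow from $L=L^\top$ and $L\mathbf 1=0$. ∎

### 3.3 Friedkin–Johnsen Model

Given internal opinions $s\ge0$, the equilibrium opinion vector is $z=Ms$ [2]. The model takes $s\le\mathbf 1$, but our upper bounds do not need this. Lemma 3.1 gives $z\ge s_{\min}\mathbf 1$ and $\sum_v z_v=n\bar s$.

## 4 Existing Algorithm and Analysis

### 4.1 The Algorithm

We state the algorithm of [8] for a general threshold vector $h>0$.

**Algorithm 1:** LocalIter$(\mathcal G,s,h)$

1. Set $\hat z=0$ and $r=s$. Put all nodes, in any order, into a first-in-first-out queue $Q$.
2. While $Q$ is nonempty, remove its first node $v$ and *push* $v$:
   - let $a=r_v/(1+d_v)$, add $a$ to $\hat z_v$, and set $r_v=0$;
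   - for each $u\in N_v$, add $a$ to $r_u$, and append $u$ to $Q$ if $r_u>h_u$ and $u\notin Q$.
3. Return $\hat z$.

BoundLocalIter is the case $h=\epsilon s$. We assign cost $d_v$ to a push of $v$, so the running time is proportional to the total cost.

Round 1 consists of the first $n$ pushes. Round $t+1$ consists of the pushes of the nodes that are in $Q$ when round $t$ ends. Three facts are immediate.

- **(F1)** A round pushes each node at most once, so it costs at most $2m$.
- **(F2)** Between pushes, every node $v\notin Q$ has $r_v\le h_v$.
- **(F3)** After round 1, a node $v$ is pushed only when $r_v>h_v$.

### 4.2 The Existing Analysis

For thresholds proportional to the degrees, the proof in [8] compares the residual per unit degree inside and outside the queue. This gives each round a contraction factor that depends on its cost. The proof multiplies these factors, converts the product into an exponential of the accumulated cost, locates the round in which that cost crosses a target value, and bounds the overshoot. Our proof needs none of these steps.

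The passage from those thresholds to $h=\epsilon s$ is asserted in [8] without proof. Table 1 shows what holds for each choice.

**Table 1: Thresholds, for $s_{\min}>0$. Each choice gives relative error $\epsilon$.**

| Threshold $h_v$ | Role in [8] | Does (1) always hold? |
|---|---|---|
| $\epsilon s_{\min}d_v/d_{\max}$ | analyzed in the proof | yes (Theorem 5.2) |
| $\epsilon s_v$ | used in the pseudocode | no (Theorem 6.1) |

## 5 Local Iteration with Degree-Proportional Thresholds

We begin with the usual push invariant, which also appears in [8].

**Lemma 5.1.** *Between pushes, $r=s-(I+L)\hat z\ge0$, and hence $z-\hat z=Mr\ge0$. On termination, $0\le z-\hat z\le Mh$.*

*Proof.* The identity holds initially. A push of $v$ adds $a$ to $\hat z_v$, subtracts $(1+d_v)a$ from $r_v$, and adds $a$ to $r_u$ for each $u\in N_v$. This preserves the identity and keeps $r\ge0$. On termination $r\le h$ by (F2), and $M\ge0$. ∎

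**Theorem 5.2.** *Let $s\ge0$, $\epsilon\in(0,1)$ and $\sigma>0$. With the thresholds $h_v=\epsilon\sigma d_v/d_{\max}$, Algorithm 1 runs in time*

$$
O\!\left(d_{\max}\,m\,\log\frac{d_{\max}\,\bar s}{\epsilon\,\sigma}\right)
$$

*and returns $\hat z$ with $(1-\epsilon)z_v\le\hat z_v\le z_v$ whenever $z_v\ge\sigma$. In particular, if $s_{\min}>0$, the choice $\sigma=s_{\min}$ gives time (1) and relative error $\epsilon$ at every node.*

*Proof.* Write $h_v=\tau d_v$ with $\tau=\epsilon\sigma/d_{\max}$. Let $R=\sum_v r_v$ and $H=\sum_v h_v=2m\tau$. A push of $v$ lowers $R$ by $r_v/(1+d_v)\ge r_v/\kappa$.

When a round begins, the nodes outside $Q$ hold at most $H$, by (F2). The nodes in $Q$ therefore hold at least $R-H$, and their residuals can only grow until they are pushed. So the total $R'$ at the end of the round satisfies

$$
R'-H\le(1-1/\kappa)\,(R-H). \tag{2}
$$

Initially $R=n\bar s\le(\bar s/\tau)H$. Hence after $k=\lceil\kappa\log(\bar s/\tau)\rceil$ rounds we have $R\le2H$, unless the algorithm has already stopped. By (F1), these rounds cost at most $2mk$.

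By (F3), each later push lowers $R$ by at least $\tau/\kappa$ times its cost. Since $R\ge0$, the later pushes cost at most $2H\kappa/\tau=4m\kappa$ in total. The whole cost is thus at most $2mk+4m\kappa$, as required.

Finally, $h\le\epsilon\sigma\mathbf 1$, so Lemma 5.1 gives $0\le z_v-\hat z_v\le\epsilon\sigma$. This is at most $\epsilon z_v$ when $z_v\ge\sigma$, which holds at every node if $\sigma=s_{\min}$. ∎

For $\sigma=s_{\min}$ we have $h\le\epsilon s$, so the final residual also meets the stopping criterion $r\le\epsilon s$ of BoundLocalIter. For general $\sigma$, Theorem 5.2 gives the time bound and accuracy claimed for the robust variant ImprovedBLI [8, Lemma 5.5 and Theorem 5.6], without shifting the opinions.

## 6 Local Iteration with the Printed Thresholds

### 6.1 A Counterexample

Raising a threshold can slow the algorithm down, because it lets a node store residual and release it later. We build a path whose nodes release their stored residual one per round. Each release reactivates a whole tree of nodes with tiny thresholds.

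**Theorem 6.1.** *For infinitely many $n$ there are a connected $n$-node graph with $d_{\max}=32$, opinions $s\in(0,1]^n$, and an initial order of the queue such that, for $\epsilon=2/5$, the bound (1) is $O(n\log n)$ but BoundLocalIter performs $\Omega(n^2/\log n)$ pushes.*

*Proof.* Let $\ell\ge3$ and $K=2^\ell-1$. The graph consists of

- a path $p_1,\dots,p_K$;
- a complete binary tree with nodes $q_1,\dots,q_K$, which has diameter $2\ell-2$;
- the edges $p_iq_i$ for $1\le i\le K$;
- 28 pendant nodes attached to each $q_i$.

Thus $n=30K$, $m=31K-2$ and $d_{\max}=32$. Set $s_v=1$ on the path and $s_v=\eta:=33^{-2\ell}$ elsewhere. Then (1) is $O(K\ell)=O(n\log n)$, and every path node has threshold $2/5$. The initial queue begins with $p_1,\dots,p_K$ in this order. The remaining order is arbitrary.

*Step 1: the tree returns little residual to the path.* Let $y$ equal $1$ on the path, $1/16$ on the tree and $1/32$ on the pendant nodes. On these three sets, $(I+L)y$ equals

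$$
1+\tfrac{15}{16},\qquad
\tfrac1{16}-\tfrac{15}{16}+\tfrac{28}{32}=0,\qquad
\tfrac1{32}-\tfrac1{32}=0,
$$

respectively. So $(I+L)(y+\eta\mathbf 1)\ge s$, and Lemma 3.1 gives $z\le y+\eta\mathbf 1$. The total amount that $q_j$ has sent to $p_j$ at any time is $\hat z_{q_j}$, and by Lemma 5.1,

$$
\hat z_{q_j}\le z_{q_j}\le\tfrac1{16}+\eta<\tfrac1{15}.
$$

*Step 2: a path node is pushed in each of the rounds $2,\dots,K$.* Consider the first $K$ pushes.

- The node $p_1$ has degree 2 and residual $1$, so it sends $1/3$ to each neighbor.
- Each of $p_2,\dots,p_{K-1}$ in turn has degree 3 and residual $4/3$, so it also sends $1/3$.
- The node $p_K$ has degree 2 and residual $4/3$, so it sends $4/9$.

Since $4/9>2/5$, the node $p_{K-1}$ rejoins the queue. Each $p_j$ with $j\le K-2$ is left with residual $1/3$. From then on, as long as neither $p_j$ nor a path neighbor of it has been pushed twice, Step 1 gives

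$$
\tfrac13\le r_{p_j}=\tfrac13+\hat z_{q_j}<\tfrac25, \tag{3}
$$

so $p_j$ stays outside $Q$.

We claim that for $2\le t\le K$ and $i=K+1-t$, at the start of round $t$ the node $p_i$ is in $Q$ and each of $p_1,\dots,p_i$ has been pushed exactly once. This holds for $t=2$. Assume it for some $t<K$. By (3), none of $p_1,\dots,p_{i-1}$ is in $Q$ at the start of round $t$, so none of them is pushed in that round. The node $p_i$ is pushed with residual above $2/5$, so it sends more than $1/10$ to each neighbor. The residual of $p_{i-1}$ then exceeds $1/3+1/10>2/5$, and $p_{i-1}$ joins $Q$ for round $t+1$. This proves the claim.

Consequently, in each round $t\in\{2,\dots,K\}$ some tree node receives more than $1/10$ in a single push.

*Step 3: each such event reaches the whole tree.* Suppose that a tree node receives an amount $a>\eta$ in some round. Its residual then exceeds its threshold $\epsilon\eta$. It is therefore pushed later in that round or in the next one, and sends at least $a/33$ to each neighbor.

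Fix $t\in\{2,\dots,K\}$ and start from the tree node given by Step 2. By induction on $j\le2\ell-2$, each tree node at tree distance $j$ from it receives at least $33^{-j-1}>\eta$ in one of the rounds $t,\dots,t+j$. Hence all $K$ tree nodes are pushed during the rounds $t,\dots,t+2\ell-1$.

The values $t=2,\ 2+2\ell,\ 2+4\ell,\dots$ that do not exceed $K$ give at least $(K-1)/(2\ell)$ disjoint windows of rounds. The number of pushes is therefore at least $K(K-1)/(2\ell)=\Omega(n^2/\log n)$. ∎

On this instance, Theorem 5.2 shows that the *smaller* thresholds $\epsilon s_{\min}d_v/d_{\max}$ give time $O(n\log n)$. So the comparison between thresholds used in [8] fails, even up to a constant factor.

The example also refutes [8, Theorem 5.6]. As analyzed in [8, Lemma 5.5], ImprovedBLI adds a constant $c$ to all opinions and runs BoundLocalIter with accuracy $\epsilon\sigma/(c+\sigma)$. With opinions $s-\eta\mathbf 1$, $c=\sigma=\eta$ and $\epsilon=4/5$, it performs exactly the run above, while the claimed bound is again $O(n\log n)$.

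### 6.2 A Corrected Bound

The printed algorithm does satisfy (1) up to an additive term. The proof again subtracts the contribution of the thresholds, now node by node. Its contraction step is in the style of the classical analysis of asynchronous relaxation [3]. Its final count of pushes per node is the one used in the preliminary estimate before Theorem 5.4 of [8].

**Theorem 6.2.** *If $s_{\min}>0$ and $\epsilon\in(0,1)$, then BoundLocalIter returns $\hat z$ with $(1-\epsilon)z\le\hat z\le z$ in time*

$$
O\!\left(d_{\max}\,m\,\log\frac{d_{\max}\,\bar s}{\epsilon\, s_{\min}}
+d_{\max}\sum_{v\in V}\frac{d_vz_v}{s_v}\right).
$$

*Proof.* The error bound follows from Lemma 5.1, since $Mh=\epsilon z$.

Put $f=(1-\epsilon)z-\hat z$. Its entries never increase, and $(I+L)f=r-\epsilon s$. By (F2), we have $(1+d_v)f_v\le\sum_{u\in N_v}f_u$ whenever $v\notin Q$. In every round, each node is outside $Q$ either at the start or just after its own push. So if $f$ and $f'$ denote the values at the start and end of a round, then

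$$
(1+d_v)\,(f'_v)^+\le\sum_{u\in N_v}f_u^+\qquad\text{for all }v\in V.
$$

Let $\Phi=\sum_v(1+d_v)f_v^+$. Summing over $v$ gives $\Phi'\le\sum_u d_uf_u^+\le(1-1/\kappa)\Phi$. Initially $\Phi\le\kappa n\bar s$. After $k=\big\lceil\kappa\log\frac{d_{\max}\bar s}{\epsilon s_{\min}}\big\rceil$ rounds, which cost at most $2mk$, either the algorithm has stopped or $\Phi\le\kappa n\epsilon s_{\min}/d_{\max}$.

From this point on, $\hat z_v$ can rise by at most $z_v-\hat z_v\le\epsilon z_v+f_v^+$. By (F3), each push of $v$ raises it by at least $\epsilon s_v/(1+d_v)$. The remaining cost is therefore at most

$$
\sum_v\frac{d_v(1+d_v)(\epsilon z_v+f_v^+)}{\epsilon s_v}
\le\kappa\sum_v\frac{d_vz_v}{s_v}+\frac{d_{\max}\Phi}{\epsilon s_{\min}}
\le\kappa\sum_v\frac{d_vz_v}{s_v}+\kappa n. \qquad ∎
$$

The shift used by ImprovedBLI removes the extra term, provided that the constant is chosen differently from [8].

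**Corollary 6.3.** *Let $s_{\min}>0$, $\epsilon\in(0,1)$, $c=d_{\max}\bar s$ and $\epsilon'=\epsilon s_{\min}/(s_{\min}+c)$. Run the unmodified BoundLocalIter on $s'=s+c\mathbf 1$ with accuracy $\epsilon'$, and subtract $c$ from every entry of the output. This takes time (1), and the result satisfies $(1-\epsilon)z\le\hat z\le z$.*

*Proof.* The equilibrium for $s'$ is $z'=z+c\mathbf 1$. Since $z_v\ge s_{\min}$, Theorem 6.2 gives

$$0\le z_v-\hat z_v\le\epsilon'(z_v+c)\le\epsilon z_v.$$

For the extra term in the time bound,

$$
\sum_v\frac{d_vz'_v}{s'_v}\le\sum_v d_v\Big(\frac{z_v}{c}+1\Big)\le n+2m\le4m.
$$

For the logarithm, put $X=d_{\max}\bar s/(\epsilon s_{\min})\ge d_{\max}$. Then $\bar s'/s'_{\min}\le2$ and $1/\epsilon'\le2X$, so its argument is at most $4X^2$. ∎

## 7 Conclusion

On undirected graphs with positive opinions, the bound (1) for degree-proportional thresholds follows from one observation: the total residual in excess of the sum of the thresholds contracts by a fixed factor in every round. The bound does not carry over to the thresholds $\epsilon s_v$ printed in [8], but it can be restored either by changing the thresholds or by shifting the input. Our counterexample concerns the worst case, at one value of $\epsilon$ and with a prescribed initial order. It does not affect the error guarantee of BoundLocalIter or the running times measured in [8].
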